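# The cost of converging to a fixed minimizer in finite-sum convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the restricted secant inequality, variance-reduced methods such as SARAH-I [1] converge linearly to the set of minimizers. The minimizer they approach may depend on the samples. In this paper, we study the cost of removing this dependence for sums of $n$ smooth convex functions with a large condition number $\kappa$, in unrestricted dimension. We consider all methods that use full gradients and component indices drawn independently from a fixed distribution after the query points are chosen. When $\kappa$ is of order $n$ and $\varepsilon$ is polynomially small in $\kappa$, reaching a sample-independent minimizer to relative accuracy $\varepsilon$ takes $n\log(1/\varepsilon)\min\{\log(1/\varepsilon),\sqrt\kappa\}$ component gradients, up to factors logarithmic in $\kappa$ and in $\log(1/\varepsilon)$. For all $\kappa\ge n$, a method that converges linearly to a sample-independent limit gains at most a logarithmic factor over the accelerated full gradient method. Thus the $\sqrt n$ speedup that sampling gives under strong convexity survives under the restricted secant inequality only if the limit may be random.

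**Keywords:** Stochastic optimization, variance reduction, restricted secant inequality, reproducibility, lower complexity bound

## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\quad P(w)\equiv\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

where each $f_i$ is convex and $L$-smooth, that is, has an $L$-Lipschitz gradient. We write $W^*$ for the set of minimizers.

Suppose first that $P$ is strongly convex with condition number $\kappa$. The accelerated full gradient method [2] needs $\mathcal O(n\sqrt\kappa\log(1/\varepsilon))$ component gradients, and no deterministic method does better [11]. Sampling helps. SVRG [3], SAGA [4] and SARAH [5] need $\mathcal O((n+\kappa)\log(1/\varepsilon))$ gradients, and Katyusha [6] needs $\mathcal O((n+\sqrt{n\kappa})\log(1/\varepsilon))$. For $\kappa\ge n$ the saving is a factor $\sqrt n$.

Much work has gone into replacing strong convexity by weaker conditions, such as the restricted secant inequality (RSI) [7] and its equivalents [8][9]. Varag [10] keeps an accelerated linear rate under such a condition. Liu, Wang and Guo [1] introduced SARAH-I, which restarts SARAH from its last iterate and allows importance sampling. They proved that under RSI its expected squared distance to $W^*$ decreases linearly, with fixed or Barzilai-Borwein step sizes.

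These results omit one conclusion that is automatic under strong convexity, namely that independent runs approach the same point. Under RSI the set $W^*$ can be large. We ask whether the fast rates can be kept while converging to a minimizer that does not depend on the samples. The method is free to choose which minimizer this is.

Ahn et al. [12] formalized the reproducibility of optimization methods under noisy oracles, and [13] gives high-probability bounds for subgradient methods. Zhang et al. [14] showed that regularization and inexact proximal steps combine reproducibility with nearly optimal sublinear rates. Our upper bound is a simple application of their idea. The general notion of a randomized algorithm with a canonical output is studied in [15].

Lower bounds for (1) are known for methods that sample from a fixed distribution [16][17] and for general randomized methods [11], and recently under the Polyak-Łojasiewicz condition [18]. They measure suboptimality, and so do not distinguish between minimizers. To our knowledge, no earlier lower bound separates convergence to $W^*$ from convergence to a fixed point of $W^*$.

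**Contributions** Let $T(\varepsilon,\rho)$ be the number of component gradients that a sampling method (Definition 1) needs in order to get within relative distance $\varepsilon$ of $W^*$ with relative standard deviation at most $\rho$. The dimension is unrestricted. Let $n\ge2$, let $\kappa$ exceed an absolute constant, and let $0\le\rho\le\varepsilon\le\kappa^{-C_0}$ for an absolute constant $C_0$.

1) Our main result is the lower bound
$$T(\varepsilon,\rho)\ \ge\ c\,\min\{n,\kappa\}\,\frac{\log(1/\varepsilon)}{\log(\kappa\log(1/\varepsilon))}\,\min\Big\{\sqrt\kappa,\ \frac{\log(1/\rho)}{\log\kappa}\Big\}.$$
It does not assume that the iterates lie in the span of the gradients.

2) We show that
$$T(\varepsilon,\rho)\ \le\ C\log(1/\varepsilon)\,\min\big\{n\sqrt\kappa,\ (n+\sqrt{n\kappa})\log(1/\rho)\big\}.$$
The bounds match, up to the two logarithms in the denominators above, when $\kappa$ is of order $n$. They also match when $\kappa\ge n$ and $\log(1/\rho)\ge\sqrt\kappa\log\kappa$.

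3) For $\kappa\ge n$, any guarantee of the form $Be^{-T/\tau}$ on the relative distance to a sample-independent minimizer requires $\tau\ge c\,n\sqrt\kappa/\log(\kappa+\log B)$. With a random limit, $\tau=\mathcal O(\sqrt{n\kappa}\log\kappa)$ is attainable.

**Organization** Section 2 describes the model and proves the upper bound. Section 3 introduces two convex constructions, which Section 4 uses to build a hard problem satisfying RSI. Section 5 proves the lower bound and its consequences. Section 6 concludes.

## 2 The Proximal SARAH-I Method

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural. For a random vector $X$, put $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{sd}(X)=\operatorname{rms}(X-\mathbb EX)$. Two independent copies of $X$ differ by $\sqrt2\operatorname{sd}(X)$ in root mean square. Hence nonexpansive maps do not increase $\operatorname{sd}$.

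**Assumption 1** *Each $f_i$ is convex and $L$-smooth, $W^*$ is nonempty, and $P$ satisfies RSI with a constant $\nu\in(0,L]$:*
$$\langle\nabla P(w),w-w^{proj}\rangle\ge\nu\|w-w^{proj}\|^2\quad\text{for all }w,$$
*where $w^{proj}$ is the projection of $w$ onto $W^*$.*

We write $\kappa=L/\nu$, and $R$ for the distance from the initial point to $W^*$.

**Definition 1** A *sampling method* knows $n,d,L,\nu$ and the initial point. It fixes a distribution $Q=(q_1,\dots,q_n)$ and then makes calls of two kinds.

- In a *full call* it submits one point and receives the values and gradients of all the $f_i$ there. The cost is $n$.
- In a *sampled call* it submits $r\ge1$ points. An index $i\sim Q$ is then drawn, independently of the past. The method receives $i$ and the values and gradients of $f_i$ at those points. The cost is $r$.

The calls and the output are arbitrary measurable functions of earlier answers and of private randomness. The method has *budget* $T$ if its total cost never exceeds $T$.

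This class contains SGD, SVRG, SAGA, SARAH, Katyusha, SARAH-I, SARAH-I-BB and all full gradient methods.

**Definition 2** A method is *$(\varepsilon,\rho)$-reproducible* if, for every problem satisfying Assumption 1 in every dimension, its output $\hat w$ obeys
$$\operatorname{rms}\big(\operatorname{dist}(\hat w,W^*)\big)\le\varepsilon R,\qquad \operatorname{sd}(\hat w)\le\rho R .$$
The least budget of such a sampling method is denoted by $T(\varepsilon,\rho)$.

If $\operatorname{rms}(\hat w-w^\dagger)\le\varepsilon R$ for a nonrandom $w^\dagger\in W^*$, then both conditions hold with $\rho=\varepsilon$. Conversely, the conditions with $\rho=\varepsilon$ give $\operatorname{rms}(\hat w-w^\dagger)\le2\varepsilon R$ for $w^\dagger=(\mathbb E\hat w)^{proj}$. So $T(\varepsilon,\varepsilon)$ measures the cost of reaching a fixed minimizer.

Algorithm 1 runs the proximal point method [19] and solves each subproblem by SARAH-I. Assume here that all $q_i>0$, and let $L_Q=\max_i L/(nq_i)$.

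> **Algorithm 1** Proximal SARAH-I
>
> **Parameters:** integers $K,S$, initial point $y_0$, $\eta=1/(16L_Q)$, $m=\lceil32L_Q/\nu\rceil$.
>
> For $k=1,\dots,K$, set $\tilde w=y_{k-1}$, perform the following epoch $S$ times, and set $y_k=\tilde w$.
>
> 1. Set $w_0=\tilde w$, $v_0=\nabla P(w_0)+\nu(w_0-y_{k-1})$ and $w_1=w_0-\eta v_0$.
> 2. For $t=1,\dots,m-1$, draw $i_t\sim Q$ and set
> $$v_t=(1-\eta\nu)v_{t-1}+\frac{\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})}{nq_{i_t}},\qquad w_{t+1}=w_t-\eta v_t .$$
> 3. Set $\tilde w=w_m$.

The next lemma uses the standard estimates for SARAH from [5][1].

**Lemma 1** *Suppose that Assumption 1 holds, and let $\phi=P+\frac\nu2\|\cdot-y_{k-1}\|^2$. Conditionally on the start of an epoch, $\operatorname{rms}(\nabla\phi(w_m))\le e^{-1}\|\nabla\phi(w_0)\|$.*

*Proof* Define $v_m$ by one more step, and let $u_t=v_t-(1-\eta\nu)v_{t-1}$. Cocoercivity (Theorem 2.1.5 in [2]) gives $\langle u_t,v_{t-1}\rangle\le-16\|u_t\|^2$. Since $\eta\nu\le1/16$,
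$$\|v_t\|^2\le(1-\eta\nu)^2\|v_{t-1}\|^2-29\|u_t\|^2 .$$
Hence $\|v_m\|\le e^{-2}\|v_0\|$ and $\sum_t\|u_t\|^2\le\|v_0\|^2/29$. The error $v_t-\nabla\phi(w_t)$ is a martingale that starts at zero and whose increments are the conditionally centered $u_t$. Its root mean square is therefore at most $\|v_0\|/\sqrt{29}$. Finally, $e^{-2}+29^{-1/2}<e^{-1}$. ∎

**Theorem 1** *If $0\le\rho\le\varepsilon\le\min\{1/2,1/\kappa\}$, then*
$$T(\varepsilon,\rho)\le C\log(1/\varepsilon)\min\big\{n\sqrt\kappa,\ (n+\sqrt{n\kappa})\log(1/\rho)\big\}. \tag{2}$$
*For $\rho>0$, Algorithm 1 with uniform $Q$ and suitable $K,S$ is $(\varepsilon,\rho)$-reproducible with budget $\mathcal O((n+\kappa)\log(1/\varepsilon)\log(1/\rho))$.*

*Proof* Let $y^+$ minimize $P+\frac\nu2\|\cdot-y\|^2$. Both $y\mapsto y^+$ and $y\mapsto y-y^+$ are nonexpansive, so $\|y-y^+\|\le\operatorname{dist}(y,W^*)$. Suppose $y^+\notin W^*$. Let $z$ be its projection and let $e$ be the unit vector along $y^+-z$. Since $y-y^+=\nabla P(y^+)/\nu$, RSI gives
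$$\operatorname{dist}(y,W^*)\ge\langle y-z,e\rangle\ge2\operatorname{dist}(y^+,W^*).$$
The exact proximal iterates $y_k^*$ thus satisfy $\operatorname{dist}(y_k^*,W^*)\le2^{-k}R$.

Put $r_k=\operatorname{rms}(y_k-y_k^*)$. Lemma 1 and the strong convexity of $\phi$ yield
$$r_k\le r_{k-1}+e^{-S}\operatorname{rms}(\nabla P(y_{k-1}))/\nu\le r_{k-1}+\kappa e^{-S}(r_{k-1}+R).$$
Take $K=\lceil\log_2(2/\varepsilon)\rceil$ and $S=\lceil\log(4\kappa K/\rho)\rceil$. Then $r_K\le(e^{\rho/4}-1)R\le\rho R/2$, which proves the claim about Algorithm 1.

Katyusha (Theorem 2.1 in [6]) reduces the expected optimality gap of $\phi$ by the factor $e^{-2S}$ with $\mathcal O((n+\sqrt{n\kappa})S)$ gradients. Using it in place of the $S$ epochs gives the same recursion, and hence the second term of (2).

For the first term, integrating RSI along the segment from $w^{proj}$ to $w$ gives $P(w)-\min P\ge\frac\nu2\operatorname{dist}(w,W^*)^2$. So $\mathcal O(\sqrt\kappa)$ steps of Nesterov's method [2] halve the distance to $W^*$. Restarting, as in [9], gives a deterministic output. ∎

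*Remark 1* If the limit may be random, take $S=\lceil\log4\kappa\rceil$. The same estimates show that $\operatorname{rms}(\operatorname{dist}(y_k,W^*))\le(3/4)^kR$ and $\operatorname{rms}(y_{k+1}-y_k)\le\frac54(3/4)^kR$. Thus $y_k$ converges linearly to a random point of $W^*$. With Katyusha as the inner solver, each step costs $\mathcal O((n+\sqrt{n\kappa})\log4\kappa)$.

## 3 Two Convex Constructions

The first construction behaves like the squared distance to a paraboloid defined by a matrix $A$. Near the paraboloid, however, its gradient involves only two products with $A$.

Let $\varphi(s)=s-s^2/2$ for $0\le s\le1$, and $\varphi(s)=1/2$ for $s\ge1$. For a symmetric matrix $A\succeq0$ and $b\in(0,\infty]$, define
$$H^b(y,t)=\max_{0\le\lambda\le b}\Big\{\langle y,\varphi(\lambda A)y\rangle-\lambda t-\frac{\lambda^2}2\Big\},\qquad \mathcal K=\{(y,t):\langle y,Ay\rangle\le t\}. \tag{3}$$

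**Lemma 2** *The maximizer $\lambda$ in (3) is unique, and the following hold.*

*(a) $H^b$ is convex and $5$-smooth, with $\nabla H^b=(2\varphi(\lambda A)y,-\lambda)$.*

*(b) $H^b\ge\lambda^2/2$, and $H^b=0$ on $\mathcal K$.*

*(c) $H^\infty\ge\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.*

*(d) If $\lambda\|A\|\le1$, then $2\varphi(\lambda A)=2\lambda A-\lambda^2A^2$.*

*Proof* The expression in braces is convex in $(y,t)$, is $1$-strongly concave in $\lambda$, and vanishes at $\lambda=0$. This gives uniqueness, convexity, the gradient formula and $H^b\ge\lambda^2/2$. The inequality $\varphi(s)\le s$ completes (b), and (d) is immediate.

To prove smoothness, diagonalize $A$ and call its eigenvalues $\alpha_l$. The derivative in $\lambda$ of the expression in braces is
$$\sum_l\alpha_l(1-\lambda\alpha_l)_+y_l^2-t-\lambda. \tag{4}$$
Its slope in $\lambda$ is at most $-1$, so the maximizer is locally Lipschitz in $(y,t)$.

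Move along a line with unit direction $e$. At almost every point, either $\dot\lambda=0$, or $\lambda$ differs from $0$, from $b$ and from every $1/\alpha_l$. In the latter case (4) vanishes nearby, and differentiation gives
$$\dot\lambda=\frac{\langle g,e\rangle}{\Delta},\qquad g=(2A(I-\lambda A)_+y,\,-1),\qquad\Delta=1+\sum_{l:\lambda\alpha_l<1}\alpha_l^2y_l^2 .$$
Note that $\|g\|^2\le4\Delta$. In either case, the second derivative of $H^b$ along the line is at most $2\|\varphi(\lambda A)\|+\dot\lambda\langle g,e\rangle\le5$. This proves (a).

Lagrangian duality with multiplier $2\lambda$ gives
$$\operatorname{dist}((y,t),\mathcal K)^2=2\max_{\lambda\ge0}\Big\{\langle y,\lambda A(I+2\lambda A)^{-1}y\rangle-\lambda t-\frac{\lambda^2}2\Big\}.$$
Since $s/(1+2s)\le\varphi(s)$, part (c) follows. ∎

The second construction behaves like a sum, but its gradient ignores terms that are much smaller than the largest one. For nonnegative functions $g_1,\dots,g_J$, let
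$$\Psi[g_1,\dots,g_J]=\min_{s\ge0}\Big\{Js^2+\sum_{k=1}^J(\sqrt{g_k}-s)_+^2\Big\}. \tag{5}$$

**Lemma 3** *Let each $g_k$ be nonnegative, convex and $L_k$-smooth. Then the following hold.*

*(a) $\frac12\sum_kg_k\le\Psi\le\sum_kg_k$.*

*(b) $\Psi$ is convex and $2\sum_kL_k$-smooth. It is $2\max_kL_k$-smooth if the $g_k$ depend on disjoint groups of variables.*

*(c) At each point, $\nabla\Psi=\sum_kc_k\nabla g_k$ with scalars $c_k$, where $c_k=0$ whenever $\sqrt{g_k}\le\max_l\sqrt{g_l}/(J+1)$.*

*Proof* For (a), use $s^2+(\sqrt g-s)_+^2\ge g/2$ and the choice $s=0$.

The identity
$$(\sqrt g-\sqrt r)_+^2=\sup_{0\le a<1}\Big\{ag-\frac{a}{1-a}\,r\Big\}$$
shows that its left side is jointly convex in $(g,r)$ and nondecreasing in $g$. With $r=s^2$, the function $\Psi$ is therefore a partial minimum of a jointly convex function, and so is convex.

For fixed $s>0$, the gradient of $(\sqrt{g_k}-s)_+^2$ is $(1-s/\sqrt{g_k})_+\nabla g_k$. Since $\|\nabla g_k\|^2\le2L_kg_k$, its derivative has norm at most $L_k+L_ks/\sqrt{g_k}\le2L_k$ where $g_k>s^2$. It vanishes elsewhere. So this term is $2L_k$-smooth, and the same is clear for $s=0$.

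At every point, $\Psi$ is thus touched from above by a function with the smoothness stated in (b). A convex function with this property has the same gradient and the same quadratic upper bound at that point. This proves (b), and gives $c_k=(1-s/\sqrt{g_k})_+$ at the optimal $s$, with $c_k=0$ if $g_k=0$.

The optimal $s$ satisfies $Js=\sum_k(\sqrt{g_k}-s)_+\ge\max_l\sqrt{g_l}-s$, which proves (c). ∎

## 4 A Hard Problem Satisfying RSI

We first describe the idea. The variables form $J$ blocks of geometrically decreasing size. In each block, a vector must be carried along a chain of $N\approx\sqrt\kappa$ links, as in Nesterov's example [2]. Each component stamps the vector with its own *letter* when it carries it across a link. The output is therefore a combination of words that occur as subsequences of the sample. To agree closely, independent runs need long words in common, and each further letter of a prescribed word costs about $\min\{n,\kappa\}$ gradients.

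These costs add up over the blocks only if a query cannot serve several blocks at once. Lemma 3 hides the small blocks while a larger one is far from feasible. It cannot hide a large block that is almost feasible. For that case we replace each link by a long line of auxiliary nodes. By Lemma 2(d), an almost feasible query moves information only two nodes along such a line.

### 4.1 One Block

Fix integers $N\ge2$, $1\le M\le N^2$, $J\ge1$ and $D\ge1$. Put
$$G=MNJ,\qquad\gamma=\frac1{8N},\qquad\sigma=\frac1{4\sqrt N},\qquad\Gamma=20G^2M\sqrt N .$$
The letters are $1,\dots,M$. Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$, and put
$$a_i=e_0+\gamma e_i,\qquad E_j=\mathbb R^D\otimes(\mathbb R^{M+1})^{\otimes j}.$$
Fix a unit vector $u\in\mathbb R^D$ and let $x_0=u$.

A point of the block is $\xi=(x,\zeta,t)$, where $x=(x_1,\dots,x_N)$ with $x_j\in E_j$, and $t\in\mathbb R^M$. For each letter $i$ and each $j\in\{1,\dots,N\}$, there is a *line* $(i,j)$ with nodes
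$$z_0=x_{j-1},\qquad z_1,\dots,z_G\in E_{j-1},\qquad z_{G+1},\dots,z_{2G}\in E_j,\qquad z_{2G+1}=x_j .$$
The vector $\zeta$ lists the interior nodes of all the lines, each divided by $\sqrt{GM}$. Its part belonging to letter $i$ is $\zeta_i$. Norms and gradients refer to the Euclidean coordinates $(x,\zeta,t)$. Define
$$h_{ij}=\|z_G\otimes a_i-z_{G+1}\|^2+G\sum_{0\le r\le2G,\ r\ne G}\|z_r-z_{r+1}\|^2,\qquad h_i=\sum_{j=1}^Nh_{ij},$$
and
$$\mathcal C=\{\xi:\ h_i\le\sigma t_i\text{ for all }i,\quad\|t\|\le\sigma\sqrt M\}.$$

Call a line *straight* if $z_1=\dots=z_G=x_{j-1}$ and $z_{G+1}=\dots=z_{2G}=x_j$. Given $x$, let $\zeta^\circ$ make all the lines straight, and let $h_i^\circ=\sum_j\|x_{j-1}\otimes a_i-x_j\|^2$ be the resulting value of $h_i$. The Cauchy-Schwarz inequality along each half of a line, together with $\|a_i\|^2\le2$, gives
$$h_i^\circ\le4h_i,\qquad\|\zeta_i-\zeta_i^\circ\|^2\le h_i/M. \tag{6}$$

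Let $\bar\xi$ have $x_j=u\otimes e_0^{\otimes j}$, straight lines and $t_i=\sigma/2$. Then $h_i=N\gamma^2=\sigma^2/4$, so $\bar\xi$ satisfies all the constraints strictly.

**Lemma 4** *Every $\xi\in\mathcal C$ satisfies $\langle x_N,u\otimes e_0^{\otimes N}\rangle\ge\frac12$, $\ \|\xi\|\le4\sqrt N$, and $\sqrt{h_i^\circ}\le4\sigma$ for all $i$.*

*Proof* The constraints give $\frac1M\sum_ih_i\le\sigma^2$. By (6), some letter $l$ has $h_l^\circ\le4\sigma^2$, and then
$$\sum_j\|x_{j-1}\otimes a_l-x_j\|\le2\sigma\sqrt N=\tfrac12 .$$
The numbers $\langle x_j,u\otimes e_0^{\otimes j}\rangle$ start at $1$, and their successive differences are bounded by these summands. This proves the first claim.

It also follows that $\|x_j\|\le\frac32(1+\gamma^2)^{N/2}\le2$. Since $\|a_i-a_l\|\le\sqrt2\gamma$, we get $\sqrt{h_i^\circ}\le2\sigma+2\sqrt2\gamma\sqrt N\le4\sigma$.

Finally, $\|x\|^2\le4N$ and $\|t\|^2\le N/16$, while (6) gives $\|\zeta\|\le\sqrt{8N}+\sigma\le3\sqrt N$. ∎

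Let $y_i(\xi)$ list, for $j=1,\dots,N$, the two endpoints and the scaled interior nodes of line $(i,j)$. This is an affine function of $(x,\zeta)$, and its linear part $\Sigma_i$ has norm at most $\sqrt2$. Regarding all entries of the list as free variables, write
$$h_i=\sigma\langle y_i,A_iy_i\rangle .$$
The matrix $A_i\succeq0$ has one diagonal block for each line, and $\|A_i\|\le5G\cdot GM/\sigma=\Gamma$.

Let $\mathcal K_i$ be the set in (3) for $A_i$, and let $H_i^b(\xi)$ be the function in (3) evaluated at $(y_i(\xi),t_i)$. Put
$$\delta_i(\xi)=\operatorname{dist}((y_i(\xi),t_i),\mathcal K_i),\qquad\delta_0(\xi)=(\|t\|-\sigma\sqrt M)_+ .$$

The constant in the next error bound does not depend on the length $G$ of the lines. The proof follows the usual approach through decompositions of normal vectors [20].

**Lemma 5** *For every point $\xi'$ of the block,*
$$\operatorname{dist}(\xi',\mathcal C)^2\le\frac{CN^2}M\sum_{i=0}^M\delta_i(\xi')^2 .$$

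*Proof* Let $\xi$ be the projection of $\xi'$ onto $\mathcal C$, and let $v=\xi'-\xi$. Since $\bar\xi$ is strictly feasible, the KKT conditions at $\xi$ give
$$v=\sum_{i=1}^M\mu_i\nabla(h_i-\sigma t_i)+(0,0,v_0).$$
Here $\mu_i\ge0$, the vector $v_0$ is normal to the ball $\{\|t\|\le\sigma\sqrt M\}$ at $t$, and $v_i=\mu_i(\nabla_{y_i}h_i,-\sigma)$ is normal to $\mathcal K_i$ at $(y_i(\xi),t_i)$. Taking the inner product with $\xi'-\xi$ yields
$$\|v\|^2\le\sum_{i=0}^M\|v_i\|\,\delta_i(\xi').$$
It therefore suffices to prove that $\sum_{i=0}^M\|v_i\|^2\le CN^2\|v\|^2/M$.

Take instead the inner product with $\xi-\bar\xi$. The terms with $i\ge1$ are nonnegative, so Lemma 4 gives $8\sqrt N\|v\|\ge\|v_0\|\sigma\sqrt M/2$. Reading off also the $t$ and $\zeta$ coordinates of $v$, we obtain
$$\|v_0\|\le\frac{64N}{\sqrt M}\|v\|,\qquad\sigma\|\mu\|\le\frac{65N}{\sqrt M}\|v\|,\qquad\sum_i\mu_i^2\|\nabla_{\zeta_i}h_i\|^2\le\|v\|^2. \tag{7}$$

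It remains to bound the endpoint entries of $\nabla_{y_i}h_i$. Translating all of $z_0,\dots,z_G$ by the same vector changes only the first term of $h_{ij}$. The same is true for $z_{G+1},\dots,z_{2G+1}$. So the derivative at an endpoint equals a derivative of that first term, minus the sum of the derivatives at the $G$ interior nodes of its half. Since $\nabla_\zeta=\sqrt{GM}\,\nabla_z$ at interior nodes, the endpoint entries have total norm at most $3\sqrt{h_i}+\|\nabla_{\zeta_i}h_i\|$.

Convexity in $\zeta_i$ and (6) give $h_i\le h_i^\circ+\|\nabla_{\zeta_i}h_i\|\sqrt{h_i}$. By Lemma 4, $\sqrt{h_i}\le4\sigma+\|\nabla_{\zeta_i}h_i\|$. Therefore
$$\|v_i\|\le\mu_i\big(13\sigma+5\|\nabla_{\zeta_i}h_i\|\big)\qquad(i\ge1).$$
Together with (7) and $M\le N^2$, this gives the required bound. ∎

### 4.2 Combining the Blocks

On one block, define
$$g_i=H_i^\infty+\frac1M\sum_{l=1}^MH_l^{1/\Gamma}+\delta_0^2,\qquad\pi(\xi)=576\,(\|\xi\|-4\sqrt N)_+^2,\qquad\tilde g_i=\Psi[g_i,\pi].$$
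The middle term of $g_i$ lets each letter detect a violation by any other letter. Put
$$\theta=\frac1{408\,(J+1)\,\Gamma\sqrt{MN}},$$
and for $w=(w^{(1)},\dots,w^{(J)})$ define
$$\Phi_i(w)=\Psi\Big[\theta^2\tilde g_i\big(w^{(1)}/\theta\big),\ \dots,\ \theta^{2J}\tilde g_i\big(w^{(J)}/\theta^J\big)\Big].$$

By Lemma 2, $g_i$ is convex and $22$-smooth. By Lemma 3, $\Phi_i$ is nonnegative, convex and $5000$-smooth. It vanishes on
$$W^*=\theta\mathcal C\times\theta^2\mathcal C\times\dots\times\theta^J\mathcal C,$$
which lies in the unit ball by Lemma 4. Lemmas 2(c), 3(a) and 5 give
$$\frac1M\sum_{i=1}^M\Phi_i(w)\ge\frac{\operatorname{dist}(w,W^*)^2}{CN^2}. \tag{8}$$

Now let $n\ge2M$, and let $Q$ be any distribution on the indices. At least $n/2$ indices have probability at most $2/n$. From these, choose $M$ disjoint groups of size $\lfloor n/(2M)\rfloor$, one for each letter. Let every component in group $i$ equal $(L/5000)\Phi_i$, and let the remaining components be zero. Then

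$$\text{a sampled call draws any given letter with probability at most }1/M. \tag{9}$$

Each group has at least $n/(4M)$ members. So (8) gives $P\ge L\operatorname{dist}(\cdot,W^*)^2/(C_1N^2)$ for an absolute constant $C_1\ge8$. By convexity, $\langle\nabla P(w),w-w^{proj}\rangle\ge P(w)$. Hence $W^*$ is the solution set, and Assumption 1 holds for $n\ge2$ and $\kappa\ge\kappa_0:=4C_1$ if we choose
$$N=\big\lfloor\sqrt{\kappa/C_1}\big\rfloor,\qquad M=\min\{\lfloor n/2\rfloor,N^2\}. \tag{10}$$
We keep these values from now on. The initial point is $0$, so $R\le1$.

Let $k(w)$ be the smallest $k$ such that, for some letter $l$, the maximizer in $H_l^\infty(w^{(k)}/\theta^k)$ exceeds $1/\Gamma$. Put $k(w)=\infty$ if there is no such $k$. We say that $w$ *serves* block $k(w)$. This block depends only on the point, not on the sampled index. The *vector part* of a point or gradient consists of its $x$ and $\zeta$ coordinates.

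**Lemma 6** *In block $k$, write $y_l=y_l(w^{(k)}/\theta^k)$. The vector part of $\nabla\Phi_i(w)$ in this block is a linear combination of*

*(a) the vector part of $w^{(k)}$;*

*(b) the vectors $\Sigma_l^TA_ly_l$ and $\Sigma_l^TA_l^2y_l$ for $1\le l\le M$;*

*(c) a vector $\Sigma_i^T\varphi(\lambda A_i)y_i$ with $\lambda\ge0$, which is needed only if $k=k(w)$.*

*Proof* The list follows from Lemmas 2 and 3. If $k<k(w)$, Lemma 2(d) expresses (c) through (b).

Let $k>k'=k(w)$, and put $\xi=w^{(k)}/\theta^k$. We show that $\nabla g_i(\xi)$ has coefficient zero. Since $g_i$ is $22$-smooth, nonnegative and zero on $\mathcal C$,
$$\sqrt{g_i(\xi)}\le4(\|\xi\|+4\sqrt N).$$
If $\|\xi\|\ge12\sqrt N$, this is at most $\sqrt{\pi(\xi)}/3$, and we apply Lemma 3(c) to $\tilde g_i$.

Otherwise $\tilde g_i(\xi)\le g_i(\xi)+\pi(\xi)\le204^2N$. In block $k'$, some $H_l^{1/\Gamma}$ has maximizer $1/\Gamma$, so it is at least $1/(2\Gamma^2)$ by Lemma 2(b). Hence $\tilde g_i\ge1/(4M\Gamma^2)$ in that block. The choice of $\theta$ now gives
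$$\theta^k\sqrt{\tilde g_i(\xi)}\le\frac{\theta^{k'}}{2(J+1)\Gamma\sqrt M}\le\frac{\theta^{k'}}{J+1}\sqrt{\tilde g_i\big(w^{(k')}/\theta^{k'}\big)},$$
and we apply Lemma 3(c) to $\Phi_i$. ∎

## 5 The Lower Complexity Bound

### 5.1 What the Calls Reveal

Consider a run with at most $G/2$ calls, and fix a block. For call number $s$, define a set $I_s$ of letters as follows. If no point of the call serves the block, $I_s$ is empty. Otherwise, $I_s$ contains all letters for a full call, and the drawn letter, if there is one, for a sampled call.

Let $\mathcal W_0$ contain only the empty word, and put
$$\mathcal W_s=\mathcal W_{s-1}\cup\{\omega i:\ \omega\in\mathcal W_{s-1},\ i\in I_s\}.$$
These sets of *available words* increase with $s$ and are closed under taking prefixes. For $\omega=i_1\cdots i_j$, write $a_\omega=a_{i_1}\otimes\dots\otimes a_{i_j}$.

Identify a vector part with a matrix $X\in\mathbb R^{F\times D}$ whose columns are indexed by the factor $\mathbb R^D$. The number $F$ does not depend on $D$. The operators $A_l$ and $\Sigma_l$ act on each column separately, and the following spaces describe a single column.

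Let $V_s^j$ be the span of the $a_\omega$ with $\omega\in\mathcal W_s$ of length $j$. For line $(i,j)$, with $\omega$ ranging over words of length $j-1$, put
$$U_s^-=\operatorname{span}\{a_\omega:\omega i\in\mathcal W_s\}\subseteq V_s^{j-1},\qquad U_s^+=\operatorname{span}\{a_{\omega l}:\omega l\in\mathcal W_s,\ \omega i\in\mathcal W_s\}\subseteq V_s^j .$$
For an integer $-1\le b\le G$, let $\mathcal L_s(b)$ consist of the configurations of this line such that

- $z_0,\dots,z_G\in V_s^{j-1}$ and $z_{G+1},\dots,z_{2G+1}\in V_s^j$;
- $z_r\in U_s^-$ for $b<r\le G$, and $z_r\in U_s^+$ for $G<r\le2G-b$.

Let $\mathcal V_s\subseteq\mathbb R^F$ consist of the vectors for which every line of every block lies in its space $\mathcal L_s(2s)$. These subspaces increase with $s$.

**Lemma 7** *Suppose that a point of call $s\le G/2$ has vector part $X$. Every gradient returned at this point has vector part $ZX+zu^T$, for some matrix $Z$ and vector $z$ with $Z\mathcal V_{s-1}\subseteq\mathcal V_s$ and $z\in\mathcal V_s$.*

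*Proof* Freeze the scalar coefficients and the value of $\lambda$ in Lemma 6. The resulting expression has the form $ZX+zu^T$, where $z$ comes from the fixed endpoint $x_0=u$. Since $V_{s-1}^0=\mathbb R$, this endpoint can be treated like any other. Term (a) of Lemma 6 is harmless, so it suffices to check that the operators in (b) and (c) map $\mathcal L_{s-1}(2s-2)$ into $\mathcal L_s(2s)$ on each line.

On line $(i,j)$, the operator $A_i$ couples only neighboring nodes. Within each half, its entries are scalar multiples of the identity. Across the middle, it acts by multiples of $a_\omega\mapsto a_{\omega i}$ and of the adjoint map $a_{\omega l}\mapsto\langle a_l,a_i\rangle a_\omega$. At any time, these maps send $U^-$ into $U^+$ and $U^+$ into $U^-$. Consequently,
$$A_i\mathcal L(b)\subseteq\mathcal L(b+1)\quad(0\le b<G),\qquad A_i\mathcal L(-1)\subseteq\mathcal L(-1).$$
The first inclusion, applied at most twice, handles the terms (b).

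A term (c) occurs only if $i\in I_s$. Then $V_{s-1}^{j-1}\subseteq U_s^-$, and closure under prefixes gives $V_{s-1}^j\subseteq U_s^+$. Thus $\mathcal L_{s-1}(2s-2)\subseteq\mathcal L_s(-1)$. The latter space is invariant under $A_i$, hence under $\varphi(\lambda A_i)$, and is contained in $\mathcal L_s(2s)$. ∎

A method may leave the span of its gradients. To handle this we use a random rotation, as in [11], with a conditioning argument of the kind used in [21]. For an orthogonal matrix $O$, run the method on the functions $f_i(O^T\cdot)$. Points and gradients expressed in the original coordinates are called *hidden*. The available words are defined from the hidden points.

**Lemma 8** *Let a sampling method have budget $T\le G/2$ and an output in the unit ball. Let $O$ be Haar distributed, and let $D\ge F(T+1)$. Let $X$ be the vector part of the hidden output, and let $\mathcal V$ be the space $\mathcal V_s$ after the last call. On an enlarged probability space there is $Y\in\mathcal V$ such that*
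$$\mathbb E\|Xu-Y\|^2\le F(T+1)/D .$$

*Proof* Reveal the hidden points, the drawn indices and the gradients in their order of occurrence, and treat the output as a final point. Let $\mathcal H$ be the span of the hidden vectors revealed so far, and reveal also the restriction of $O$ to $\mathcal H$.

By induction, the conditional law of $O$ is uniform among the orthogonal extensions of this restriction. Indeed, each step reveals only independent randomness, or the image under $O$ or $O^T$ of a vector that is already determined. Hidden gradients and function values are determined by the hidden points and indices.

For a new point $w$, the component of $O^Tw$ in $\mathcal H^\perp$ is therefore zero or has a uniformly distributed direction. In the second case, give this direction an independent chi-distributed length and add an independent standard Gaussian vector in $\mathcal H$. This produces a standard Gaussian vector $g$, independent of the past, with $O^Tw\in\mathcal H+\mathbb Rg$. In the first case, draw $g$ afresh.

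After padding, we have $\lfloor T\rfloor+1$ independent standard Gaussian vectors. Every hidden point lies in the span of these vectors and of the hidden gradients from earlier calls.

Let $\mathcal R\subseteq\mathbb R^D$ be spanned by the rows of the vector parts of the Gaussian vectors. Left multiplication by a matrix keeps rows in $\mathcal R$. By Lemma 7 and induction on the calls, $X=vu^T+X'$, where $v\in\mathcal V$ and the rows of $X'$ lie in $\mathcal R$.

Let $u'$ be the projection of $u$ onto $\mathcal R$, and put $Y=X(u-u')$. Then $Y\in\mathcal V$ and $\|Xu-Y\|\le\|u'\|$. The law of $\mathcal R$ is rotation invariant and $\dim\mathcal R\le F(T+1)$, so $\mathbb E\|u'\|^2\le F(T+1)/D$. ∎

### 5.2 The Variance of the Output

**Lemma 9** *Let $p$ be an integer with $1\le p\le N$, and let $\varepsilon\le\theta^J/8$. If an $(\varepsilon,\rho)$-reproducible sampling method has budget $T\le MpJ/2$, then $\rho\ge\theta^J\kappa^{-p}/8$.*

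*Proof* Put $\beta=\theta^J\kappa^{-p}/8$ and take $D\ge F(T+1)/\beta^2$. Project the output onto the unit ball. On our problems this increases neither its distance to the solution set nor its standard deviation.

Since $T\le G/2$, Lemma 8 applies. Fix a rotation $O$ for which $\mathbb E[\|Xu-Y\|^2\mid O]\le\beta^2$. All expectations below are conditional on this $O$, so they refer to one fixed problem.

Charge each point to the block that it serves, with charge $1$ in a sampled call and $n$ in a full call. The total charge is at most $T$. Fix a block $k$ whose expected charge is at most $T/J$.

Consider a fixed word $v$ of length $p$, and its longest prefix that is available in block $k$. One call extends this prefix by at most one letter, and only if it serves block $k$. A sampled call must also draw the next letter of $v$. The points are chosen before the index, so by (9) this has conditional probability at most $1/M$. A full call is charged $n\ge M$. The expected final length of the prefix is thus at most $T/(JM)\le p/2$. By Markov's inequality,
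$$\Pr(v\text{ is available at the end})\le\tfrac12 . \tag{11}$$

Let $y$ be the $x_N$ entry of $Y$ in block $k$. Since $Y\in\mathcal V$, we can write $y=\sum_\omega c_\omega a_\omega$, where the sum is over available words of length $N$. For each word $v=v_1\cdots v_p$, define
$$\psi_v=\big\langle y,\ e_{v_1}\otimes\dots\otimes e_{v_p}\otimes e_0^{\otimes(N-p)}\big\rangle=\gamma^p\sum_{\omega\text{ begins with }v}c_\omega .$$
These are coordinates of $y$ along $M^p$ orthonormal vectors, and
$$\sum_v\psi_v=\gamma^p\langle y,e_0^{\otimes N}\rangle. \tag{12}$$

The variable $\psi_v$ vanishes unless $v$ is available. By (11) and the Cauchy-Schwarz inequality, $(\mathbb E\psi_v)^2\le\frac12\mathbb E\psi_v^2$, that is, $\operatorname{Var}\psi_v\ge(\mathbb E\psi_v)^2$.

On the other hand, Lemma 4 and the accuracy of the output give
$$\mathbb E\langle y,e_0^{\otimes N}\rangle\ge\theta^k/2-\varepsilon-\beta\ge\theta^J/4 .$$
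Using (12) and $\gamma/\sqrt M\ge1/(8N^2)\ge1/\kappa$, we conclude that
$$\operatorname{sd}(Y)\ge\Big(\sum_v(\mathbb E\psi_v)^2\Big)^{1/2}\ge M^{-p/2}\sum_v\mathbb E\psi_v\ge\frac{\theta^J}4\Big(\frac\gamma{\sqrt M}\Big)^p\ge2\beta .$$
Therefore $\rho\ge\rho R\ge\operatorname{sd}(Xu)\ge\operatorname{sd}(Y)-\beta\ge\beta$. ∎

We can now prove the main result. For $\rho=0$, read $\log(1/\rho)=\infty$.

**Theorem 2** *There are absolute constants $c,C_0,\kappa_0>0$ such that, if $n\ge2$, $\kappa\ge\kappa_0$ and $0\le\rho\le\varepsilon\le\kappa^{-C_0}$, then*
$$T(\varepsilon,\rho)\ge c\,\min\{n,\kappa\}\,\frac{\log(1/\varepsilon)}{\log(\kappa\log(1/\varepsilon))}\,\min\Big\{\sqrt\kappa,\ \frac{\log(1/\rho)}{\log\kappa}\Big\}. \tag{13}$$

*Proof* Since $M\le N^2$ and $N\ge2$, there is an absolute constant $C_2\ge1$ with $\log(1/\theta)\le C_2\log(NJ)$. Put $\ell=\log(1/\varepsilon)$, and choose
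$$J=\Big\lfloor\frac{\ell}{4C_2\log(\kappa\ell)}\Big\rfloor,\qquad p=\min\Big\{N,\ \Big\lfloor\frac{\log(1/\rho)}{4\log\kappa}\Big\rfloor\Big\}.$$
If $C_0$ is large enough, then $J\ge1$, $p\ge1$ and $\varepsilon<1/64$. Since $NJ\le\kappa\ell$, we have $\theta^J\ge\varepsilon^{1/4}\ge8\varepsilon$.

Suppose that $T(\varepsilon,\rho)\le MpJ/2$. Lemma 9 gives $\rho\ge\varepsilon^{1/4}\kappa^{-p}/8>0$. Since $\kappa^{-p}\ge\rho^{1/4}$ and $\varepsilon\ge\rho$, it follows that $\rho\ge\sqrt\rho/8$. This contradicts $0<\rho<1/64$. Hence $T(\varepsilon,\rho)>MpJ/2$, and (10) gives (13). ∎

### 5.3 Consequences for Convergence Rates

Comparing (2) and (13) gives the following statement. The notation $\tilde\Theta$ hides at most a factor of order $\log\kappa\cdot\log(\kappa\log(1/\varepsilon))$.

**Corollary 1** *Under the conditions of Theorem 2, the following hold.*

*(a) If $\kappa/n$ lies between two fixed positive constants, then*
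$$T(\varepsilon,\rho)=\tilde\Theta\big(n\log(1/\varepsilon)\min\{\sqrt\kappa,\log(1/\rho)\}\big).$$

*(b) If $\kappa\ge n$ and $\log(1/\rho)\ge\sqrt\kappa\log\kappa$, which includes $\rho=0$, then*
$$T(\varepsilon,\rho)=\tilde\Theta\big(n\sqrt\kappa\log(1/\varepsilon)\big).$$

In case (a), the better of Algorithm 1 and the restarted full gradient method is therefore nearly optimal. Taking $\rho=\varepsilon$ shows that the cost of reaching a fixed minimizer grows quadratically in the number of correct digits, until it meets the deterministic cost. By Remark 1, the cost of reaching the solution set grows only linearly.

We finally turn to methods with a linear rate.

**Corollary 2** *Let $n\ge2$, $\kappa\ge\kappa_0$ and $\bar n=\min\{n,\kappa\}$. Suppose that a sampling method has an output $w_T$ for each budget $T>0$. Suppose also that, on every problem satisfying Assumption 1, there is a possibly random $w_\infty\in W^*$ with*
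$$\operatorname{rms}(w_T-w_\infty)\le Be^{-T/\tau}R\quad\text{for all }T,$$
*where $B\ge1$ and $\tau>0$ depend only on $n$ and $\kappa$.*

*(a) If $w_\infty$ is nonrandom on every problem, then*
$$\tau\ge\frac{c\,\bar n\sqrt\kappa}{\log(\kappa+\log B)} .$$

*(b) If $B\le\kappa$ and $\tau\le c'\bar n\sqrt\kappa/\log\kappa$, where $c'>0$ is a small absolute constant, then on some problem*
$$\operatorname{sd}(w_\infty)>\exp\big(-C(1+\tau/\bar n)\log^2\kappa\big)\,R .$$

*Proof* Let $\ell\ge\max\{C_0\log\kappa,\log2B\}$, and suppose that $\operatorname{sd}(w_\infty)\le e^{-\ell}R/2$ on every problem. With budget $T=2\tau\ell$, the method is then $(e^{-\ell},e^{-\ell})$-reproducible. Theorem 2 gives
$$2\tau\ge\frac{c\,\bar n}{\log(\kappa\ell)}\min\Big\{\sqrt\kappa,\frac\ell{\log\kappa}\Big\}. \tag{14}$$
For (a), take $\ell=C_0\sqrt\kappa\log\kappa+\log2B$.

For (b), take $\ell=C_3(1+\tau/\bar n)\log^2\kappa$ with a large constant $C_3$. If $c'\le1$, then $\ell\le2C_3\kappa$. The right side of (14) is then at least
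$$\frac{c\,\tau}{2+\log2C_3}\min\{1/c',\,C_3\}.$$
For $C_3$ large and $c'=1/C_3$, this exceeds $2\tau$. So $\operatorname{sd}(w_\infty)>e^{-\ell}R/2$ on some problem. ∎

## 6 Conclusion

For convergence to the solution set, RSI is an adequate substitute for strong convexity. We have shown that, for sampling methods, it is not an adequate substitute for convergence to a fixed solution. When $\kappa\ge n$, a linear rate that improves on full gradient acceleration by more than a logarithmic factor forces a random limit on some problem. When $\kappa$ is of order $n$, we determined the cost of high accuracy together with reproducibility up to logarithmic factors.

The lower bound is a worst-case statement, and its instances have exponentially large dimension. It does not apply to every familiar example of RSI. In least squares, for instance, a method that stays in the span of the component gradients can converge to only one minimizer.

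Two questions remain open. The bounds (2) and (13) can differ polynomially when $\kappa\ll n$, and when $\kappa\gg n$ with $\log(1/\rho)\ll\sqrt\kappa$. Also, our proof uses the fact that each index is drawn independently after the points are chosen. It does not cover shuffling, query points that depend on the drawn index, or methods that select their own indices.
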